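# CALCULUS RULES FOR NESTED COMBINATIONS OF ELLIPSOIDS: POLYLOGARITHMIC SIZE IS NECESSARY AND SUFFICIENT IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

Consider an expression formed from $p$ centred ellipsoids of $\mathbb R^n$ by linear maps, Minkowski sums, convex hulls, intersections and inverse sums. Suppose that every intermediate result must be replaced by a simpler set containing it. For fixed $n\ge2$ and $\varepsilon>0$, we show that projections of polyhedra with $O((\log p)^{n+2})$ inequalities keep the total overestimation within a factor $1+\varepsilon$. Conversely, any bounded factor requires $(\log p)^{\Omega(n)}$ inequalities. No family of enclosures of finite VC dimension achieves a bounded factor, even when the ellipsoids enter one at a time. With single ellipsoids as enclosures, the best factor is exactly $\sqrt p$.

## 1. INTRODUCTION

Let $\mathcal K_n$ be the class of nonempty compact convex subsets of $\mathbb R^n$ that are symmetric about the origin, and let $h_K$ be the support function of $K$. A positive semidefinite matrix $A$ determines the possibly flat ellipsoid $E(A)\in\mathcal K_n$ with support function $\langle x,Ax\rangle^{1/2}$. We work with four operations on $\mathcal K_n$: the sum $K+M$, the intersection $K\cap M$, and the convex hull and inverse sum

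$$\operatorname{co}(K\cup M)=\bigcup_{0\le\nu\le1}\{\nu K+(1-\nu)M\},\qquad K\otimes M=\bigcup_{0\le\nu\le1}\{\nu K\cap(1-\nu)M\}.$$

Each of these operations $*$ is commutative and monotone, and satisfies $(cK)*(cM)=c(K*M)$ for $c>0$.

Seeger [15] gave exact rules for one such operation applied to ellipsoids. One of his motivations was guaranteed state estimation, as developed by Kurzhanski and Vályi [12]. There the operations are nested, and each result is enclosed in a simple set before it is used again. The resulting accumulation of errors is known as the wrapping effect. This paper asks how complicated the enclosures must be if the accumulated error is to stay bounded.

An ellipsoid $E(A)$ is a *combination* of length 1. If $\Phi_1,\Phi_2$ are combinations of lengths $p_1,p_2$ and $L_1,L_2$ are linear maps of $\mathbb R^n$, then the expression $L_1\Phi_1*L_2\Phi_2$ is a combination of length $p_1+p_2$. The set denoted by $\Phi$ is written $K(\Phi)$. A *chain* is a combination in which the second argument of every operation is an ellipsoid.

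A *calculus up to length $p$* assigns a set $Y(\Phi)\in\mathcal K_n$ to every combination of length at most $p$, in such a way that

$$Y(E(A))\supset E(A),\qquad Y(L_1\Phi_1*L_2\Phi_2)\supset L_1Y(\Phi_1)*L_2Y(\Phi_2).\tag{1.1}$$

Thus $Y(\Phi)$ contains $K(\Phi)$, and it is chosen without knowing how it will be used later. The *loss* of the calculus is the least $c$ such that $Y(\Phi)\subset cK(\Phi)$ for all these $\Phi$. We say that $\Phi$ *has excess* $\lambda$ if

$$h_{K(\Phi)}(u)\le1\quad\text{and}\quad h_{Y(\Phi)}(u)\ge\lambda\qquad\text{for some }u.\tag{1.2}$$

The loss is then at least $\lambda$.

We measure complexity in two ways. A calculus has *size* at most $m$ if each of its sets has the form $\{x: Ax+Bz\le b\text{ for some }z\}$, with at most $m$ inequalities. Constrained zonotopes [14] are described in this way. The *VC dimension* of a calculus is the largest cardinality of a set of points from which the sets $Y(\Phi)$ cut out every subset. This second measure applies to any kind of enclosure.

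Two bounds are immediate for a loss of $1+\varepsilon$. Approximating only the original ellipsoids gives size of order $p$. Approximating after every operation, with error of order $\varepsilon/p$, gives size $O((p/\varepsilon)^{(n-1)/2})$. We know of no earlier subpolynomial bound for arbitrary combinations; special cases are discussed in Remark 2.2.

Our main result, Corollary 3.4, is that for fixed $n\ge2$ and fixed loss $c>1$, the optimal size and the optimal VC dimension are both $(\log p)^{\Theta(n)}$. Nothing is assumed about the conditioning of the ellipsoids or of the maps. We do not determine the exact exponent. Real numbers are treated as exact, and running time is not considered. Constants in $O(\cdot)$ may depend on the dimension.

Three lemmas will be needed. In the first, $\square$ is parallel addition:

$$\langle x,(A_1\square A_2)x\rangle=\min_{x_1+x_2=x}\{\langle x_1,A_1x_1\rangle+\langle x_2,A_2x_2\rangle\}.$$

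**LEMMA 1.1.** ([15, Lemma 1.1 and Theorems 2.1–2.4]). *Write $E_i=E(A_i)$, and let $\alpha_1,\alpha_2>0$ have sum 1. Then*

$$E(\alpha_1A_1+\alpha_2A_2)\subset\operatorname{co}(E_1\cup E_2)\subset E(A_1+A_2)\subset E_1+E_2\subset E\Big(\frac{A_1}{\alpha_1}+\frac{A_2}{\alpha_2}\Big),$$

$$E(\alpha_1A_1\,\square\,\alpha_2A_2)\subset E_1\otimes E_2\subset E(A_1\square A_2)\subset E_1\cap E_2\subset E\Big(\frac{A_1}{\alpha_1}\,\square\,\frac{A_2}{\alpha_2}\Big).$$

**LEMMA 1.2.** *Let $G\subset\mathbb R^D$ be nonempty, closed, convex and symmetric, and let $0<\eta\le1$. Some symmetric polyhedron $P$, given by $O(\eta^{-(D-1)/2})$ inequalities, satisfies $G\subset P\subset(1+\eta)G$.*

For a convex body this is Dudley's theorem [7], applied in John position. In general $G$ is the sum of a subspace and a body in another subspace, and one applies the theorem to that body.

The third lemma approximates a convex function on many scales at once. The additive error $\delta$ enters the count only through its logarithm.

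**LEMMA 1.3.** *Let $\psi:\mathbb R^d\to[0,\infty]$ be closed, convex and even, with $\psi(0)=0$, and let $0<\eta,\delta\le1/2$. There is an even polyhedral convex function $\varphi$, whose epigraph is given by $O(\eta^{-d/2}\log(1/\delta))$ inequalities, such that $0\le\varphi\le\psi$ and*

$$\psi\big(z/(1+\eta)\big)\le\max\{\varphi(z),\delta\}\qquad\text{whenever }\varphi(z)\le1.\tag{1.3}$$

PROOF: Put $\eta'=\eta/4$. For each $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge\delta$, let

$$G_s=\{(z,\tau):\psi(z)+|\tau|\le2s\}.$$

By Lemma 1.2, choose a polyhedron $P_s$ with $G_s\subset P_s\subset(1+\eta')G_s$. Let $\langle a,z\rangle+b\tau\le\beta$ be one of its inequalities, and set

$$g(t)=\sup\{\langle a,z\rangle:\psi(z)\le t\},\qquad \ell(t)=\beta-b(2s-t).$$

The function $g$ is concave and nonnegative on $[0,\infty)$, and $g\le\ell$ on $[0,2s]$. In particular it is finite.

There is an affine function $\ell'$ with $g\le\ell'$ on $[0,\infty)$ and $\ell'\le\ell$ on $[0,2s]$. Indeed, let $\kappa$ be a supergradient of $g-\ell$ at $2s$. If $\kappa\le0$, take $\ell'=\ell$. Otherwise take

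$$\ell'(t)=\ell(t)+(g-\ell)(2s)+\kappa(t-2s).$$

Since $g\ge0$, the slope of $\ell'$ is nonnegative.

Now impose $t\ge0$ and all the inequalities $|\langle a,z\rangle|\le\ell'(t)$ obtained in this way. They define the epigraph of an even function $\varphi$ with $0\le\varphi\le\psi$, and their number is as stated.

Suppose $\varphi(z)\le1$. Put $t=\max\{\varphi(z),\delta\}$, and choose $s$ with $s/2<t\le s$. Then $(z,2s-t)\in P_s$, whence

$$\psi\Big(\frac z{1+\eta'}\Big)\le2s-\frac{2s-t}{1+\eta'}\le\frac{1+4\eta'}{1+\eta'}\,t.$$

Since $\psi(\lambda w)\le\lambda\psi(w)$ for $0<\lambda\le1$, this gives (1.3). □

## 2. CALCULUS RULES FOR NESTED COMBINATIONS

We begin with the classical setting, in which every enclosure is one ellipsoid. With suitable weights, Seeger's rules are optimal there.

**THEOREM 2.1.** (Calculus with single ellipsoids). *For $n\ge2$, the least loss of a calculus up to length $p$ whose sets are centred ellipsoids is $\sqrt p$.*

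PROOF: We construct $Y(\Phi)=E(A)$ with $E(A/q)\subset K(\Phi)$, where $q$ is the length of $\Phi$. An ellipsoid is its own enclosure. Since $LE(A)=E(LAL^T)$, the linear maps can be absorbed into the matrices $A_1,A_2$ of the two arguments. Let the arguments have lengths $p_1,p_2$, and put $\alpha_i=p_i/(p_1+p_2)$. For the sum, the intersection, the convex hull and the inverse sum, take respectively

$$A=\frac{A_1}{\alpha_1}+\frac{A_2}{\alpha_2},\qquad\frac{A_1}{\alpha_1}\,\square\,\frac{A_2}{\alpha_2},\qquad A_1+A_2,\qquad A_1\square A_2.$$

Lemma 1.1 applied to $A_1,A_2$ gives (1.1). Applied to $A_1/p_1$ and $A_2/p_2$, it gives $E(A/(p_1+p_2))\subset K(\Phi)$.

Conversely, consider any calculus with ellipsoids. The unit ball has excess 1. Suppose $\Phi$ has length $q<p$ and satisfies (1.2) with $\lambda=\sqrt q$. Put $Lx=\langle u,x\rangle e_1$ and $\Phi'=L\Phi+[-e_2,e_2]$. Then $Y(\Phi')=E(A)$ contains both vectors $x=\sqrt q\,e_1\pm e_2$, so $\langle x,Ax\rangle\ge(q+1)^2$ for both. Averaging yields

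$$qA_{11}+A_{22}\ge(q+1)^2.$$

Hence $A_{11}$ or $A_{22}$ is at least $q+1$. Since $h_{K(\Phi')}(e_i)\le1$ for $i=1,2$, the combination $\Phi'$ has excess $\sqrt{q+1}$. □

The next theorem removes the accumulation of error at polylogarithmic cost.

**THEOREM 2.2.** (Calculus with loss $1+\varepsilon$). *Let $p\ge2$ and $0<\varepsilon\le1$ be given. There is a calculus up to length $p$ with loss at most $1+\varepsilon$ and size*

$$O\big(\varepsilon^{-n}(\log p)^{n+1}\log(p/\varepsilon)\big).\tag{2.1}$$

*Each inequality involves at most $2n+2$ variables. The record kept for a combination consists of these inequalities and $O(\log p)$ integers. The record for $L_1\Phi_1*L_2\Phi_2$ is determined by $L_1$, $L_2$, $*$ and the records for $\Phi_1$ and $\Phi_2$.*

PROOF: We approximate the maps defined by parts of the expression. Their errors will be measured so that the main error does not grow under composition.

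*Step 1: Profiles.* A *profile* is a polyhedron $\Omega\subset\mathbb R^n\times\mathbb R^n\times[0,1]$ with the following properties:

- $(0,0,1)\in\Omega$;
- if $(x,y,\nu)\in\Omega$ and $0\le\nu'\le\nu$, then $(-x,-y,\nu')\in\Omega$;
- the set $\{y:(0,y,0)\in\Omega\}$ is bounded.

It acts on $K\in\mathcal K_n$ by

$$F_\Omega(K)=\{y:(x,y,\nu)\in\Omega\text{ for some }\nu\text{ and some }x\in\nu K\}.$$

The third property says that $F_\Omega(\{0\})$ is bounded. Equivalently, $\Omega$ has no recession direction $(0,y,0)$ with $y\ne0$. Hence $F_\Omega$ maps $\mathcal K_n$ into itself, and polytopes to polytopes.

Let $Q\in\mathcal K_n$ be a polytope. Each of the four maps $K\mapsto LK*Q$ has a profile. For the sum, the intersection, the convex hull and the inverse sum, it is given by $0\le\nu\le1$ and, respectively,

$$y-Lx\in Q,\qquad y=Lx\in Q,\qquad y-Lx\in(1-\nu)Q,\qquad y=Lx\in(1-\nu)Q.$$

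If $\Omega=\{w:Mw\le b\}$ and $\mu\ge0$, write $\mu\Omega=\{w:Mw\le\mu b\}$. For $\mu=0$ this is the recession cone. The composition $F_{\Omega_2}\circ F_{\Omega_1}$ has the profile

$$\{(x,z,\nu):(y,z,\mu)\in\Omega_2\text{ and }(x,y,\nu)\in\mu\Omega_1\text{ for some }y,\mu\}.\tag{2.2}$$

Indeed, $y\in\mu F_{\Omega_1}(K)$ holds exactly when $(x,y,\nu)\in\mu\Omega_1$ for some $\nu$ and some $x\in\nu K$. For $\mu>0$ this is a rescaling, and for $\mu=0$ both conditions mean $y=0$.

*Step 2: Two kinds of error.* Let $\mathcal M$ be the class of monotone maps $F:\mathcal K_n\to\mathcal K_n$ such that $F(cK)\subset cF(K)$ for $c\ge1$. It is closed under composition. It contains the constant maps and all maps $K\mapsto LK*M$. It also contains every $F_\Omega$, because $(x,y,\nu)\in\Omega$ implies $(x/c,y/c,\nu)\in\Omega$.

For $F,G\in\mathcal M$ and $c,d\ge1$, call $G$ a *$(c,d)$-majorant* of $F$ if

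$$F(K)\subset G(K)\subset cd\,F(K/c)\qquad\text{for all }K\in\mathcal K_n.$$

The following rules hold.

(a) The property persists when $c$ or $d$ is increased.

(b) If $G_i$ is a $(c,d_i)$-majorant of $F_i$ for $i=1,2$, then $G_2\circ G_1$ is a $(c,d_1d_2)$-majorant of $F_2\circ F_1$.

(c) A $(c',d')$-majorant of a $(c,d)$-majorant of $F$ is a $(cc',dd')$-majorant of $F$.

(d) If $M\subset Q\subset cdM$, then $K\mapsto LK*Q$ is a $(c,d)$-majorant of $K\mapsto LK*M$.

Rule (a) follows from the definition of $\mathcal M$, and (c) follows by substitution. For (d), note that $LK*Q\subset(dLK)*(cdM)$. For (b), we have

$$G_2(G_1(K))\subset cd_2\,F_2\big(d_1F_1(K/c)\big)\subset cd_1d_2\,F_2\big(F_1(K/c)\big).$$

The point of (b) is that $c$ is not squared.

*Step 3: Rounding.* Put

$$\eta=\frac{\varepsilon}{4+8\log_2p},\qquad\delta=\frac\varepsilon{8p}.$$

Given a profile $\Omega$, let $\psi(x,y)=1-\max\{\nu:(x,y,\nu)\in\Omega\}$, with value $\infty$ if there is no such $\nu$. Take $\varphi$ from Lemma 1.3, in dimension $2n$. The *rounding* of $\Omega$ is

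$$\Omega'=\{(x,y,\nu):0\le\nu\le1-\varphi(x,y)\}.$$

It contains $\Omega$ and is given by $O(\eta^{-n}\log(1/\delta))$ inequalities.

Let $c=1+\eta$ and $d=1+\delta$. Suppose $(x,y,\nu)\in\Omega'$ and $x\in\nu K$. By (1.3) we have $\psi(x/c,y/c)\le d-\nu$, and therefore

$$\psi\Big(\frac x{cd},\frac y{cd}\Big)\le1-\frac\nu d,\qquad\frac x{cd}\in\frac\nu d\cdot\frac Kc.$$

Thus $y\in cd\,F_\Omega(K/c)$. It follows that $\Omega'$ is a profile and that $F_{\Omega'}$ is a $(1+\eta,1+\delta)$-majorant of $F_\Omega$.

*Step 4: The rule.* The record for $\Phi$ is a list of profiles $\Omega_1,\dots,\Omega_k$ with positive integer weights whose sum is the length of $\Phi$. The *rank* of a weight $w$ is $\lfloor\log_2w\rfloor$. The ranks will decrease strictly along the list, so that $k\le1+\log_2p$. We set

$$Y(\Phi)=F_{\Omega_k}\circ\cdots\circ F_{\Omega_1}(\{0\}).$$

For an ellipsoid $E$, choose $Q$ by Lemma 1.2 with $E\subset Q\subset(1+\eta)E$. The list consists of $\mathbb R^n\times Q\times[0,1]$, with weight 1. This counts as one rounding.

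For $\Phi=L_1\Phi_1*L_2\Phi_2$ we may assume $p_1\ge p_2$. Starting from the list of $\Phi_1$, proceed as follows.

1. Let $G$ be the map $K\mapsto L_1K*L_2Y(\Phi_2)$, and let $w=p_2$.
2. While the list is nonempty and its last entry $\Omega$ has rank at most that of $w$, remove this entry, replace $G$ by $G\circ F_\Omega$, and add the weight of the entry to $w$.
3. Round the profile of $G$ and append it to the list with weight $w$.

The ranks again decrease strictly. Since rounding only enlarges a profile, (1.1) holds. By (2.2), $Y(\Phi)$ is the set of all $x_k$ for which the linear system

$$x_0=0,\qquad\nu_k=1,\qquad(x_{i-1},x_i,\nu_{i-1})\in\nu_i\Omega_i\quad(1\le i\le k)\tag{2.3}$$

has a solution. This gives (2.1) and the statements about the records.

*Step 5: The loss.* Assign every occurrence of an ellipsoid in $\Phi$ to an entry of the list. A new entry receives the ellipsoids of $\Phi_2$ and those of the removed entries, and we say that all of these undergo its rounding. The weight of an entry is then the number of ellipsoids assigned to it.

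After its first rounding, an ellipsoid can be rounded for two reasons. If it lies in $\Phi_2$, the length of the combination containing it at least doubles. If it lies in a removed entry, the rank of its entry increases, by the test in instruction 2. That rank never decreases. Consequently each ellipsoid undergoes at most $1+2\log_2p$ roundings. The total number of roundings is less than $2p$.

Let $F_i$ be the map that would occupy position $i$ if nothing were rounded, so that $K(\Phi)=F_k\circ\cdots\circ F_1(\{0\})$. Let $e_i$ be the largest number of roundings undergone by an ellipsoid of entry $i$. Let $r_i$ be the number of roundings undergone by at least one ellipsoid of that entry. Every rounding is counted in exactly one $r_i$. We claim that

$$F_{\Omega_i}\ \text{ is a }\big((1+\eta)^{e_i},(1+\delta)^{r_i}\big)\text{-majorant of }F_i.\tag{2.4}$$

By (a) and (b), this claim implies

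$$Y(\Phi)\subset(1+\eta)^{\max e_i}(1+\delta)^{\sum r_i}K(\Phi).\tag{2.5}$$

The claim is clear for an ellipsoid. In the inductive step, (2.5) for $\Phi_2$ and rule (d) give the corresponding estimate for the initial map $G$. Rules (a) and (b) account for instruction 2, and rule (c) accounts for instruction 3. This proves (2.4).

Finally, the factor in (2.5) is at most

$$\exp\big(\eta(1+2\log_2p)+2p\delta\big)=e^{\varepsilon/2}\le1+\varepsilon.\qquad\square$$

**REMARK 2.1.** If only sums and convex hulls occur, the exponent can be roughly halved. The maps

$$K\mapsto\operatorname{co}\big((LK+P)\cup Q\big),$$

with $P,Q\in\mathcal K_n$ polytopes, include all those needed in Step 4. They are closed under composition, because addition distributes over the convex hull. Applying Lemma 1.2 to $P$ and $Q$ gives a $(1+\eta,1)$-majorant. In (2.3), the condition for entry $i$ becomes

$$x_i=L_ix_{i-1}+a_i+b_i,\quad a_i\in\nu_{i-1}P_i,\quad b_i\in(\nu_i-\nu_{i-1})Q_i,\quad0\le\nu_{i-1}\le\nu_i.$$

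The size is then $O(\varepsilon^{-(n-1)/2}(\log p)^{(n+1)/2})$.

**REMARK 2.2.** Several restricted cases have been studied. For chains of sums and linear maps, Kühn [11] obtained subexponential overestimation by a cascade of zonotopes. Girard, Le Guernic and Maler [8] avoided wrapping for time-invariant dynamics. Cong, Wang and Zhou [6] treated intersections as well, for detectable time-invariant systems. Polylogarithmic summaries are known for a stream of convex hulls [2] and for a stream of sums of segments [13]. For convex hulls Chan [5] achieved constant space, and summaries that can be merged are given in [1] under the assumption of a common reference frame.

Step 4 adapts the logarithmic method of Bentley and Saxe [3], which also underlies [2] and [13]. Representing part of an expression by a map from a class closed under composition goes back to Brent [4]. Geometrically spaced levels are familiar from approximate dynamic programming [10]. The additional ingredients here are the profiles, which treat the four operations alike, and the splitting of the error in Step 2 and Lemma 1.3.

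## 3. LOWER BOUNDS FOR ARBITRARY CALCULI

We use the VC dimension only through the following fact. Suppose it is less than $N$, and let $z_1,\dots,z_N$ be distinct points. Then there is $I\subset\{1,\dots,N\}$ such that, for every $\Phi$,

$$z_i\in Y(\Phi)\text{ for all }i\in I\quad\Longrightarrow\quad z_j\in Y(\Phi)\text{ for some }j\notin I.\tag{3.1}$$

**THEOREM 3.1.** (Lower bound for combinations). *Let $n,N\ge2$. A calculus up to length $p$ with VC dimension less than $N$ has loss at least*

$$(1+\gamma)^{\lfloor\log p/\log(3N)\rfloor},\qquad\gamma=\kappa_nN^{-2/(n-1)},$$

*where $\kappa_n>0$ depends only on $n$. This remains true if, besides linear maps, only convex hulls are allowed, or only sums and intersections.*

PROOF: By the usual volume bound for packings of the sphere, there are unit vectors $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le1/(1+\gamma)$ for $i\ne j$. The unit ball $B$ has excess 1.

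Suppose $\Phi$ satisfies (1.2) and has length $q\le p/(3N)$. It suffices to construct $\Phi'$ of length at most $3Nq$ with excess $(1+\gamma)\lambda$. Choose $I$ as in (3.1) for the points $z_i=\lambda v_i$.

If convex hulls are allowed, let $\Phi'$ be the convex hull of $L_1\Phi,\dots,L_N\Phi$. Here $L_ix=\langle u,x\rangle v_i$ for $i\in I$, and $L_i=0$ otherwise.

If sums and intersections are allowed, let $\Phi'$ be the intersection of $\lambda B$ with the combinations

$$L_j\Phi+(\lambda B\cap v_j^\perp),\qquad L_jx=\frac{\langle u,x\rangle}{1+\gamma}\,v_j,\qquad j\notin I.$$

In either case, (1.1) shows that $Y(\Phi')$ contains $z_i$ for every $i\in I$. Also $h_{K(\Phi')}(v_j)\le1/(1+\gamma)$ for every $j\notin I$. By (3.1), $Y(\Phi')$ contains $\lambda v_j$ for some $j\notin I$. The vector $(1+\gamma)v_j$ then exhibits the excess $(1+\gamma)\lambda$. □

Thus every fixed family of finite VC dimension loses a positive power of $p$. The proof combines many long expressions with each other, so one might hope that chains behave better. The next theorem excludes this as soon as an operation occurs together with its polar operation.

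**THEOREM 3.2.** (Lower bound for chains). *Let $n\ge2$. Consider the chains of length at most $p$ that use, besides linear maps, only intersections and convex hulls. A calculus for these chains with VC dimension less than $N$ has loss greater than $p^{1/(4N)}/6$. The same holds for chains that use only sums and inverse sums.*

PROOF: Let the loss be $c<\infty$. We work in a coordinate plane. Put

$$\rho=6c,\qquad\theta_k=\rho^{-k}\quad(1\le k\le N),\qquad a=\theta_N^2.$$

For $I\subset\{1,\dots,N\}$, let $K_I$ be the convex hull of the points $(\pm1,0)$ and $(\pm(1-\theta_k^2),\pm2\theta_k)$, $k\in I$. Those in the first quadrant lie on the parabola $x_1=1-x_2^2/4$.

We first show that, with either pair of operations, $K_I$ can be built from $S=[-e_1,e_1]$ in at most $2N$ steps. The second argument of each step is a vertical segment or a horizontal strip.

With intersections and convex hulls, add the slanted edges from the bottom upwards. Extend the next edge until it meets the vertical axis at $(0,H)$, and take the convex hull with $[-He_2,He_2]$. Then intersect with the strip bounded by the upper endpoint of that edge.

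With sums and inverse sums, we take the polygon apart. If its edge at $(1,0)$ lies on the line $x_1+bx_2=1$, its gauge has the form

$$\max_i\{\alpha_i|x_1|+\beta_i|x_2|\},\qquad\text{with all }\beta_i\ge b.$$

Inverse addition adds gauges. Hence the polygon is the inverse sum of the strip $\{b|x_2|\le1\}$ and a polygon in which that edge has become vertical. The vertical edge can then be split off as a Minkowski summand. What remains still has the vertex $(1,0)$ and a horizontal top edge, and it has one slanted edge fewer in the first quadrant. Repeating this ends at $S$.

All these steps commute with $D_\lambda=\operatorname{diag}(\lambda,1)$, so they take $\lambda S$ to $D_\lambda K_I$.

Now replace each strip $\{b|x_2|\le1\}$ by the ellipse $\{x_1^2/R^2+b^2x_2^2\le1\}$. For $1\le\lambda\le c$, all the sets produced lie in $\{|x_1|\le c\}$. Each replacement therefore shrinks the result by a factor of at most $1+c/R$. For large $R$, the modified steps take $S$ into $K_I$, and they take $\lambda S$ to a set containing $(1-a/8)D_\lambda K_I$.

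Suppose a chain $\Phi$ satisfies (1.2) with $\lambda\ge1$. Necessarily $\lambda\le c$. Choose $I$ as in (3.1) for the points

$$z_k=(1-a/8)\big(\lambda(1-\theta_k^2),\,2\theta_k\big).$$

Extend $\Phi$ by applying $x\mapsto\langle u,x\rangle e_1$, then a sum or convex hull with $\{0\}$, and then the modified steps. Call the result $\Phi'$, and assume that its length is at most $p$. Then $K(\Phi')\subset K_I$, and $Y(\Phi')$ contains $z_i$ for all $i\in I$. Hence $Y(\Phi')$ contains some $z_j$ with $j\notin I$.

Put $v=(1,\lambda\theta_j)$. At the vertex of index $k$, this functional takes the value $1-\theta_k^2+2\lambda\theta_j\theta_k$. That value is at most 1 for $k<j$, and at most $1+\theta_j^2/3$ for $k>j$. Therefore

$$\frac{\langle v,z_j\rangle}{h_{K_I}(v)}\ge\lambda\Big(1-\frac a8\Big)\frac{1+\theta_j^2}{1+\theta_j^2/3}\ge\lambda\Big(1-\frac a8\Big)\Big(1+\frac a2\Big)\ge\lambda\Big(1+\frac a4\Big).$$

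So at most $2N+1$ further ellipsoids multiply the excess by $1+a/4$.

Start from the unit ball and repeat this $\lceil4c/a\rceil$ times. The excess would then exceed $c$, while the length would be at most

$$1+(2N+1)\lceil4c\rho^{2N}\rceil\le\rho^{4N}.$$

It follows that $p<(6c)^{4N}$. □

To compare these bounds with Theorem 2.2, we relate the two measures of complexity.

**LEMMA 3.3.** *Consider systems $Ax+Bz\le b$ with $m$ inequalities and $z\in\mathbb R^q$, whose coefficients are affine functions of $k$ real parameters. Their projections onto the variable $x$ form a family of VC dimension $O\big(k\log\binom{m+q+1}{q+1}\big)$.*

PROOF: By Farkas' lemma, $x$ lies outside the projection exactly when some extreme ray $y$ of $\{y\ge0:y^TB=0\}$ satisfies $y^T(b-Ax)<0$. By Cramer's rule, this is decided by the signs of the minors of the matrix $(B\mid b-Ax)$. There are at most $\binom{m+q+1}{q+1}$ minors, and each has degree at most $q+2$ in $x$ and the parameters.

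Now apply the theorem of Goldberg and Jerrum [9]. It states that a family with $k$ real parameters, defined by a Boolean formula in $s$ polynomial conditions of degree at most $D$, has VC dimension at most $2k\log_2(8eDs)$. □

**COROLLARY 3.4.** (Complexity of an accurate calculus). *Fix $n\ge2$ and $c>1$. Let $N(p)$ be the least VC dimension, and $m(p)$ the least size, of a calculus up to length $p$ with loss at most $c$. As $p\to\infty$,*

$$(\log p)^{(n-1)/2-o(1)}\le N(p)\le(\log p)^{n+3+o(1)},$$

$$(\log p)^{(n-1)/6-o(1)}\le m(p)\le O\big((\log p)^{n+2}\big).$$

*If only sums, convex hulls and linear maps occur, the first line holds with $(n+3)/2$ in place of $n+3$.*

PROOF: Let $N=N(p)+2$. By Theorem 3.1, either $3N>p$, or $N^{2/(n-1)}\log(3N)$ is at least a constant multiple of $\log p$. This gives the lower bound on $N(p)$.

For a system with $m$ inequalities we may take $q=m$, since only the column space of $B$ matters. Lemma 3.3 then bounds the VC dimension by $O(m^3)$. This gives the lower bound on $m(p)$. The upper bound on $m(p)$ is Theorem 2.2.

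After padding with identity profiles and trivial inequalities, all the systems (2.3) have one common pattern. If $m$ is their size, this pattern has $O(m)$ parameters and $O(\log p)$ variables. By Lemma 3.3, the VC dimension is $O(m\log p\log\log p)$. The same argument applies to the systems of Remark 2.1. □

**REMARK 3.1.** For sums and convex hulls, the exponent of $N(p)$ is thus $n/2+O(1)$. For all four operations, a factor of 2 in its leading coefficient remains open. For chains, Theorem 3.2 shows that bounded loss requires VC dimension at least of order $\log p$. We do not know whether that order suffices.

## 4. APPLICATION: GUARANTEED ESTIMATION

In estimation problems the ellipsoids have arbitrary centres. An intersection may then be a single point, or empty, so we measure accuracy by enlarging the data.

Let $\Phi$ be formed from ellipsoids $a+E(A)$ by sums, intersections and linear maps. Such expressions describe the fusion of bounded-error measurements along a tree. Write $K_\lambda(\Phi)$ for the value of $\Phi$ when every $a+E(A)$ is replaced by $a+\lambda E(A)$.

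**PROPOSITION 4.1.** (Arbitrary centres). *Let $p\ge2$ and $0<\varepsilon\le1$. For such expressions of length at most $p$ there are polytopes $Y(\Phi)$, possibly empty, which satisfy the analogue of (1.1) and*

$$K_1(\Phi)\subset Y(\Phi)\subset K_{1+\varepsilon}(\Phi).$$

*Their size is bounded by (2.1), with $n+1$ in place of $n$.*

PROOF: Replace $a+E(A)$ by

$$\{(x,\tau):|\tau|\le1,\ x-\tau a\in E(A)\}\in\mathcal K_{n+1}.$$

Let the linear maps fix $\tau$, and replace the sum by the partial sum

$$\{(x+x',\tau):(x,\tau)\in K,\ (x',\tau)\in M\}.$$

This operation is commutative, monotone and homogeneous. When one argument is a fixed polytope, it has a profile. The proof of Theorem 2.2 used nothing else about the operations, and nothing about the ellipsoids beyond their membership of $\mathcal K_n$. It therefore applies.

Now take sections at $\tau=1$. They commute with the operations. For $\lambda\ge1$, the section of $\lambda$ times the value of the new expression is $K_\lambda(\Phi)$. □

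The method also covers disturbances restricted by general symmetric convex penalties. Put $V_0=0$ on $\mathbb R^n$ and

$$V_t(y)=\inf_x\{V_{t-1}(x)+\rho_t(G_tx+H_ty-b_t)\},\qquad1\le t\le T.$$

Here $G_t,H_t$ are arbitrary matrices, and $b_t$ contains the measurement. Each $\rho_t$ is closed, convex and even, takes values in $[0,\infty]$, and vanishes at 0. The argument of $\rho_t$ collects the process and measurement errors at time $t$, and $\rho_1$ may include the prior information.

Thus $\{V_t\le r\}$ describes the states compatible with a total penalty $r$. Pointwise bounds, $\ell_1$ budgets, Huber penalties and mixtures of these are all included. Let $V_t^\varepsilon$ be defined in the same way, with $\rho_t(\cdot/(1+\varepsilon))$ in place of $\rho_t$.

**PROPOSITION 4.2.** (Symmetric convex penalties). *Let $T\ge2$, $\Delta\ge1$ and $0<\varepsilon\le1$ be given. There is a recursion that reads the data once, retains*

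$$O\big(\varepsilon^{-n-1/2}(\log T)^{n+3/2}\log(T\Delta/\varepsilon)\big)$$

*real numbers, and yields polyhedral functions $\widetilde V_t$ with*

$$\min\{V_t^\varepsilon,\Delta\}-\varepsilon\le\widetilde V_t\le V_t\qquad(1\le t\le T).$$

PROOF: The functions $\psi_t(x,y,\tau)=\rho_t(G_tx+H_ty-\tau b_t)$ are even on $\mathbb R^{2n+1}$. Compose such functions by

$$(\psi\circ\psi')(x,z,\tau)=\inf_y\{\psi(x,y,\tau)+\psi'(y,z,\tau)\}.$$

This preserves polyhedrality. Call $\varphi$ a *$(c,e)$-minorant* of $\psi$ if

$$0\le\varphi\le\psi\qquad\text{and}\qquad\min\{\psi(\cdot/c),\Delta\}\le\varphi+e.$$

When two minorants are composed, $c$ is the larger of the two factors and the numbers $e$ add. When a minorant of a minorant is taken, the factors $c$ multiply and the numbers $e$ add.

Apply Lemma 1.3 to $\psi/\Delta$, with $\eta=\varepsilon/(2+2\log_2T)$ and $\delta=\varepsilon/(2T\Delta)$. This rounds $\psi$ to a polyhedral $(1+\eta,\varepsilon/(2T))$-minorant.

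Round each $\psi_t$ on arrival, and append it to a list with weight 1. While the last two entries have equal weights, replace them by the rounding of their composition, and add the weights. The list retained has at most $1+\log_2T$ entries. Each stage undergoes at most that many roundings, and there are fewer than $2T$ roundings in all.

The composition $\varphi$ of the list is therefore a $(1+\varepsilon,\varepsilon)$-minorant of $\psi_1\circ\cdots\circ\psi_t$. Put $\widetilde V_t(y)=\inf_x\varphi(x,y,1)$. □
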